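\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\g{{\bm{g}}}\def\h{{\bm{h}}}\def\s{{\bm{s}}}\def\bu{{\bm{u}}}
\def\bv{{\bm{v}}}\def\w{{\bm{w}}}\def\x{{\bm{x}}}\def\y{{\bm{y}}}
\def\ws{{\w^\star}}\def\wh{{\widehat{\w}}}\def\ph{{\widehat{p}}}
\def\Lh{{\widehat{\Lambda}}}
\def\cC{{\mathcal{C}}}\def\cE{{\mathcal{E}}}\def\cF{{\mathcal{F}}}
\def\cN{{\mathcal{N}}}\def\cT{{\mathcal{T}}}\def\cV{{\mathcal{V}}}
\def\cW{{\mathcal{W}}}\def\cY{{\mathcal{Y}}}\def\cZ{{\mathcal{Z}}}
\def\RR{{\mathbb{R}}}\def\EE{{\mathbb{E}}}\def\PP{{\mathbb{P}}}
\def\KL{{\mathrm{KL}}}\def\fm{{\mathrm{FM}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

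\title{On the Minimax Cost of Exposure Bias\\ in Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive language models are fitted on ground-truth prefixes and then run
on their own. Can a sequence-level loss remove the resulting exposure bias,
using only a static dataset? We answer this question for the on-policy error,
that is, the reverse KL divergence to the data distribution. We consider a
well-specified softmax model with $d$ linear parameters and arbitrary bounded
features, learned from $n$ sequences of length $T$, with no mixing or coverage
assumption. Every method based on teacher forcing has worst-case error
$\Omega(T\min\{1,d/n\})$. We give a convex sequence-level loss, Fisher matching,
whose error is only logarithmic in $T$, even when $n=1$. For long sequences and
$n\le d/2$, its rate $(d^2/n)\log T$ is optimal. Once $n$ exceeds $d$ by a
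logarithmic factor, its error is $\widetilde O(d/n)$ and it can be minimized
efficiently by autoregressive sampling. We also determine the exact constant:
the minimax error from one sequence is
$(\frac12\lfloor d^2/4\rfloor+o(1))\log T$, an on-policy counterpart of
Rissanen's $\frac d2\log T$. For nonlinear models that read a bounded
representation of the prefix, the optimal growth is $\sqrt T$ up to logarithms.
\end{abstract}

\section{Introduction}

Supervised training of an autoregressive (AR) model relies on
\textbf{teacher forcing}: the model is only ever evaluated on prefixes taken
from the data. When it generates text, it may reach prefixes about which the
data say little, and keep making errors from there on. This is called
\textbf{exposure bias} \citep{bengio2015,ranzato2016}.

\citet{blondel2026} recently asked whether \textbf{sequence-level} supervised
losses can address the problem. They showed that the losses built from greedy
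decoding and from sampling are unbounded below, and argued that a stop-gradient
moment matching direction is too noisy to compete with teacher forcing. They
suggested that teacher forcing may be all one needs on a static dataset, and
that exposure bias is better addressed by querying a teacher or a reward.
Existing theory points the same way. For well-specified models, teacher forcing
has a horizon-free guarantee in Hellinger distance \citep{foster2024}. Recent
analyses of its shortcomings focus on misspecification
\citep{rohatgi2025,jiang2026,zhang2026} or on noisy demonstrations
\citep{sriraman2026}.

Hellinger distance, however, is bounded. It does not count the errors made after
generation has gone astray, and its rate $d/n$ is vacuous when there are more
parameters than training sequences. We therefore study the
\textbf{on-policy error}: the sum of the next-token KL divergences to the truth
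along a sequence generated by the model.

How small can this error be made from a static dataset, and does teacher forcing
get there? Our contributions are as follows.
\begin{itemize}[itemsep=6pt]
\item After describing the setting (Section~\ref{sec:background}), we show that
every method based on teacher forcing has worst-case on-policy error
\textbf{linear} in the length $T$, even for a well-specified model with a convex
likelihood (Section~\ref{sec:tf}).

\item We introduce \textbf{Fisher matching}, a sequence-level loss that is convex
and bounded below, and needs no teacher or reward. Its on-policy error is
\textbf{logarithmic} in $T$ for every feature map and every sample size
(Section~\ref{sec:fm}).

\item We show that this rate is optimal and that it undergoes a
\textbf{phase transition}, from $d^2/n$ to $d/n$, near $n=d$. For one training
sequence we find the \textbf{exact constant} in front of $\log T$, namely
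$\frac12\lfloor d^2/4\rfloor$. We also determine the order of the exponent in
the number of rollouts required (Sections~\ref{sec:constant}
and~\ref{sec:rollouts}).

\item For \textbf{nonlinear} models, we show that the optimal growth is
$\sqrt T$ up to logarithms (Section~\ref{sec:nonlinear}). The error per token
thus still vanishes given a single long sequence.
\end{itemize}

\paragraph{Notation.}
Sequences $\y$ belong to $\cY\coloneqq\cV^T$ for a finite vocabulary $\cV$, and
$\s_t\coloneqq\y_{<t}$ is the prefix at step $t$. Capital letters $Y$ and $S_t$
denote their random counterparts. Prompts are omitted until
Section~\ref{sec:perspectives}. For symmetric matrices, $\preceq$ is the
semidefinite order and $\langle A,M\rangle\coloneqq\tr(AM)$. We write
$\|\bv\|_M^2\coloneqq\bv^\top M\bv$, and $\|\bv\|$ for the Euclidean norm. The
letters $c$ and $C$ denote positive constants that depend at most on the bound
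$B$ in \eqref{eq:bounded}.

\section{Background}
\label{sec:background}

This section recalls linear AR models and the two directions in which their
error can be measured.

\subsection{Linear autoregressive models}

We are given base logits $q_0(\s,y)\in\RR$, features $\phi(\s,y)\in\RR^d$ and a
compact convex set $\cW\subset\RR^d$. We define
\begin{gather*}
q_\w(\s,y)\coloneqq q_0(\s,y)+\langle\w,\phi(\s,y)\rangle,\qquad
V_\w(\s)\coloneqq\log\sum_{y\in\cV}e^{q_\w(\s,y)},\\
\pi_\w(y|\s)\coloneqq e^{q_\w(\s,y)-V_\w(\s)},\qquad
p_\w(\y)\coloneqq\prod_{t=1}^T\pi_\w(y_t|\s_t).
\end{gather*}
This is the usual testbed for the theory of next-token prediction
\citep{rohatgi2025,chen2025}. We assume that, for some $B\ge1$ and all
$\w\in\cW$, $\s$ and $y$,
\begin{equation}
|\langle\w,\phi(\s,y)\rangle|\le B,\qquad
\|\phi(\s,y)\|\le B,\qquad \|\w\|\le\sqrt d.
\label{eq:bounded}
\end{equation}
Only the first condition is a restriction. The other two follow after a linear
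change of coordinates, by John's theorem applied to the convex hull of
$\cW\cup-\cW$. The functions $q_0$ and $\phi$ may depend on the entire prefix in
an \textbf{arbitrary} way. In particular, early tokens may decide which features
appear in the rest of the sequence.

\paragraph{Teacher forcing.}
We observe $n$ independent sequences $\y^1,\dots,\y^n$ from
$p^\star\coloneqq p_\ws$, where $\ws\in\cW$ is unknown. Teacher forcing returns a
minimizer $\wh\in\cW$ of the convex function
\[
\ell(\w)\coloneqq\sum_{i=1}^n\ell_{\y^i}(\w),\qquad
\ell_\y(\w)\coloneqq-\log p_\w(\y).
\]

\paragraph{Fisher information along a sequence.}
Let $\pi_0$ be the next-token distribution at $\w=0$. We set
\[
\Gamma(\s)\coloneqq\Cov_{Y\sim\pi_0(\cdot|\s)}[\phi(\s,Y)],\qquad
F(\y)\coloneqq\sum_{t=1}^T\Gamma(\s_t),\qquad
\Sigma\coloneqq I+\sum_{i=1}^nF(\y^i).
\]
The matrix $F(\y)$ measures how much the predictions along $\y$ depend on each
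direction of the parameter space. The matrix $\Sigma$ measures how much the data
reveal about each direction.

\subsection{On-policy error}

A \textbf{generator} is any distribution $p$ on $\cY$, and we write $\pi$ for its
next-token conditionals. A learner maps the training set to a generator $\ph$,
which need not be of the form $p_\w$. The on-policy error is
\[
\cE(p)\coloneqq\KL(p\|p^\star)
=\EE_{Y\sim p}\sum_{t=1}^T
\KL\big(\pi(\cdot|S_t)\,\|\,\pi_\ws(\cdot|S_t)\big).
\]
It is a standard objective of on-policy distillation \citep{agarwal2024}, and a
similar sum is used to measure exposure bias empirically \citep{arora2022}. The
divergence in the other direction, $\KL(p^\star\|p)$, sums next-token errors
along ground-truth prefixes. We call it the \textbf{teacher-forced error}.

Memorization does not make the on-policy error small. Replaying a training
sequence costs, on average, the entropy of $p^\star$, which is typically of
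order $T$.

\section{Exposure bias of teacher forcing}
\label{sec:tf}

We begin with a lower bound for a broad class of methods, described by where
they evaluate the model.

\begin{definition}[Learner with $K$ rollouts]
\label{def:rollouts}
A learner uses $K$ rollouts if, in the course of training and then generating one
sequence, it evaluates $q_0(\s,\cdot)$ and $\phi(\s,\cdot)$ only at prefixes of
the training sequences and of $K$ further sequences. These may be chosen
adaptively, and one of them is the output. The learner may be randomized and its
computation is unrestricted. Its generator $\ph$ is the law of its output given
the training set.
\end{definition}

The case $K=1$ contains every method that trains on ground-truth prefixes and
decodes in one pass from left to right. It allows any loss and regularizer,
ensembles, Bayesian averaging, test-time training, and temperature or truncation
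rules.

\begin{proposition}[Teacher forcing has linear on-policy error]
\label{prop:tf}
Let $T\ge16$ and $n\le2^{T/4}$. For every learner with one rollout, there are a
model satisfying \eqref{eq:bounded} and $\ws\in\cW$ such that
\[
\EE\,\cE(\ph)\ge\frac{T}{256}\min\Big\{1,\frac dn\Big\}.
\]
The same holds for every learner whose generator is a mixture of models $p_\w$,
however it is trained on the data.
\end{proposition}
The proof is in Appendix~\ref{proof:tf}. The second claim covers, for instance,
the moment matching direction of \citet{blondel2026}.

\paragraph{The failure is specific to generation.}
Let $p^{\rm mix}$ be the uniform mixture of the $p_\w$ over a $1/T$-net of $\cW$
with at most $(3\sqrt dT)^d$ points. Since $\ell_\y$ is $2BT$-Lipschitz,
\begin{equation}
\log\frac{p^\star(\y)}{p^{\rm mix}(\y)}\le d\log(3\sqrt dT)+2B
\qquad\text{for all }\y\in\cY.
\label{eq:mix}
\end{equation}
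This generator uses one rollout. Its teacher-forced error is always logarithmic
in $T$, while its on-policy error can be linear in $T$.

\paragraph{Related work.}
\citet{chen2025} show that learners restricted to the model class can have
teacher-forced error $\Omega(T/n)$, because of rare prompts, and \citet{xu2026}
give oracle inequalities for that error. Our instance also uses missing mass. It
places that mass in tokens generated by the model, which a learner could avoid
by looking ahead.

\section{Fisher matching for autoregressive models}
\label{sec:fm}

In this section, we train the generator to avoid sequences that depend on the
parameters in directions that the data have not determined.

\subsection{A convex sequence-level loss}

\paragraph{Model definition.}
We first compute $\wh$ by teacher forcing. For a $d\times d$ matrix
$\Lambda\succeq0$, we then define the energy-based model (EBM)
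\[
p_\Lambda(\y)\coloneqq
\frac{p_\wh(\y)\,e^{-\langle\Lambda,F(\y)\rangle}}{Z(\Lambda)},\qquad
Z(\Lambda)\coloneqq\EE_{Y\sim p_\wh}\big[e^{-\langle\Lambda,F(Y)\rangle}\big].
\]
To sample from it exactly, we draw $Y\sim p_\wh$ autoregressively and accept with
probability $e^{-\langle\Lambda,F(Y)\rangle}$. This takes $1/Z(\Lambda)$ rollouts
on average.

\paragraph{Loss definition.}
The \textbf{Fisher matching loss} is the convex function
\[
L^\fm(\Lambda)\coloneqq\log Z(\Lambda)+\frac8n\langle\Lambda,\Sigma\rangle,
\qquad\Lambda\succeq0.
\]
Up to an additive constant, it is the average negative log-likelihood of
$p_\Lambda$ on the training set, plus a linear penalty.

\paragraph{Gradient.}
We have
\[
\nabla L^\fm(\Lambda)=\frac8n\Sigma-\EE_{Y\sim p_\Lambda}[F(Y)].
\]
This is a moment matching direction. It compares the Fisher information along
the training sequences with the Fisher information along the model's own
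samples. At a minimizer the gradient is positive semidefinite, so the former
dominates the latter up to a constant factor.

\subsection{Logarithmic on-policy error}

\begin{theorem}[Guarantee of Fisher matching]
\label{thm:fm}
Assume \eqref{eq:bounded}. The loss $L^\fm$ is bounded below and attains its
minimum. Let $\Lh\succeq0$ minimize it up to
$\varepsilon\coloneqq1/(2n^2T^2B^4)$. Then, for every $\ws\in\cW$,
\[
\EE\Big[\cE(p_\Lh)+\log\frac1{Z(\Lh)}\Big]\le C\log(2dnT)\times
\begin{cases}
d^2/n&\text{for all }n\ge1,\\
d/n&\text{if }n\ge32\,d\log(2d^2).
\end{cases}
\]
\end{theorem}
The proof is in Appendix~\ref{proof:fm}.

\paragraph{Why no coverage assumption is needed.}
A fresh sequence from $p^\star$ may well use directions that the training set
never excited. However, up to a factor of two, $\Sigma$ can take only
$(2nT)^{O(d^2)}$ values. The value that we observed is therefore unlikely to have
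a probability much smaller than $(2nT)^{-O(d^2)}$. Conditioning a fresh dataset
on having the same value then costs $O(d^2\log(2nT))$ nats, and it produces
sequences along which $\wh$ is accurate.

\paragraph{Computation.}
Suppose that $n\ge Cd\log(2dnT)/\delta$. With probability at least $1-\delta$,
the minimizers of $L^\fm$ lie in the set
$\{\Lambda\succeq0:\langle\Lambda,\Sigma\rangle\le n/4\}$, and $Z\ge e^{-2}$ on
that whole set (Appendix~\ref{proof:fm}). An unbiased gradient, or an exact
sample, then costs fewer than eight rollouts on average. Projected stochastic
gradient descent reaches accuracy $\varepsilon$ in a number of steps polynomial
in $n$, $d$ and $T$.

\paragraph{Related work.}
Correcting an AR model by a sequence-level energy is the idea of residual EBMs
\citep{deng2020}. Penalizing uncertainty along rollouts appears in
disagreement-regularized and pessimistic imitation learning
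\citep{brantley2020,chang2021}, with guarantees that involve a problem-dependent
coverage coefficient. \citet{rajaraman2020} showed that known dynamics improve
the dependence on the horizon in tabular imitation. \citet{liu2026} study the
reverse KL risk for finite policy classes when the teacher reveals its
probabilities. To our knowledge, Theorem~\ref{thm:fm} is the first bound on the
on-policy error that is logarithmic in $T$ for arbitrary features and uses
demonstrations alone.

\subsection{Perspectives}
\label{sec:perspectives}

\subsubsection*{What local normalization discards}

The EBM $p_\Lambda$ globally normalizes the sum of the token scores
$\log\pi_\wh(y|\s)-\langle\Lambda,\Gamma(\s)\rangle$. The correction does not
depend on the token $y$. A softmax cancels it, so no token-level cross-entropy
can learn it.

The cumulants of \citet{blondel2026} describe this effect exactly. Given a
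posterior over $\w$, let $q(\s,y)\coloneqq\EE_\w\log\pi_\w(y|\s)$ and
$R_q(\y)\coloneqq\sum_tq(\s_t,y_t)$. The posterior mean of the on-policy error of
$p$ is $\EE_{Y\sim p}[\log p(Y)-R_q(Y)]$. Normalizing $q$ locally gives the value
$-A_q^{\rm sampling}$, where $A_q^{\rm sampling}$ is their sampling-based
cumulant. Normalizing it globally gives the optimal value $-A_{R_q}^{\rm LSE}$,
where $A_{R_q}^{\rm LSE}$ is the sequence-level log-sum-exp. The gap between the
two cumulants is thus the avoidable part of exposure bias.

\subsubsection*{Prompts}

\paragraph{Training prompts.}
Responses to $n$ arbitrary prompts can be concatenated into one sequence of
length $nT$. Since $F$ is additive, $p_\Lambda$ factorizes over the prompts.
Theorem~\ref{thm:fm}, applied to this one sequence, bounds the average error of
new responses to these prompts by $Cd^2\log(2dnT)/n$.

\paragraph{New prompts.}
Suppose that prompts are drawn from a distribution $\mu$ that we can sample. We
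treat the prompt $\x$ as an initial token with law $\mu$ and zero features. Let
$Z_\x$ be the acceptance probability given $\x$. The prompt marginal of $p_\Lh$
is at least $\mu(\x)Z_\x$, and $\EE_\mu Z_X=Z(\Lh)$. The chain rule and Markov's
inequality give
\[
\EE_{X\sim\mu}\Big[\mathbf 1\{Z_X\ge\tfrac12\}\,
\KL\big(p_\Lh(\cdot|X)\|p^\star(\cdot|X)\big)\Big]\le2\cE(p_\Lh),\qquad
\mu(Z_X<\tfrac12)\le2\log\frac1{Z(\Lh)}.
\]
In the second regime of Theorem~\ref{thm:fm}, the error on new prompts is
therefore $\widetilde O(d/n)$ outside a fraction $\widetilde O(d/n)$ of them. The
exceptions can be recognized by their low acceptance rate.

\subsubsection*{Both errors at once}

By \eqref{eq:mix}, the generator $(1-1/T)\,p_\Lh+p^{\rm mix}/T$ has
teacher-forced error at most $Cd\log(2dT)$. By convexity, its on-policy error
exceeds that of $p_\Lh$ by at most $4B$. A single generator thus has logarithmic
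error along ground-truth prefixes and along its own.

\section{Minimax on-policy error}

We now ask whether the factors $\log T$ and $d^2$, the number of rollouts, and
the linearity of the model are needed.

\subsection{The exact constant}
\label{sec:constant}

We define the minimax error by
\[
\cE^\star(d,n,T)\coloneqq
\sup_{\cV,\,q_0,\,\phi,\,\cW}\ \inf_{\ph}\ \sup_{\ws\in\cW}\EE\,\cE(\ph).
\]
The first supremum is over models satisfying \eqref{eq:bounded}. The infimum is
over all learners, which know the model in full.

\begin{theorem}[Minimax on-policy error]
\label{thm:minimax}
For every $d\ge1$ and $B\ge1$,
\[
\lim_{T\to\infty}\frac{\cE^\star(d,1,T)}{\log T}
=\frac12\Big\lfloor\frac{d^2}4\Big\rfloor,
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac{\cE^\star(d,n,T)}{\log T}=\frac{d^2}{8n}
\quad\text{if $2n$ divides $d$}.
\]
Moreover, if $T\ge Cd^4$, then $\cE^\star(d,n,T)\ge c\,(d^2/n)\log T$ for
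$n\le d/2$, and $\cE^\star(d,n,T)\ge d/(32n)$ for all $n$.
\end{theorem}
The lower bounds are proved in Appendix~\ref{proof:lower} and the upper bound in
Appendix~\ref{proof:upper}.

Hence, for $T\ge Cd^4$, Fisher matching is optimal up to a constant factor when
$n\le d/2$, and up to a logarithm when $n\ge32d\log(2d^2)$. Between these two
regimes, $n\,\cE^\star$ drops by a factor of order $d$, up to logarithms.

The constant has a geometric meaning. The integer $\lfloor d^2/4\rfloor$ is the
dimension of the set of subspaces of $\RR^d$ of dimension $\lfloor d/2\rfloor$.
In the hardest model, each sequence first picks such a subspace and then draws
all its features from it. A good generator has to pick the same subspace as the
training sequence, to precision $T^{-1/2}$ in each coordinate.

The lower bounds of order $\log T$ remain valid if the learner chooses the $n$
sequences itself and observes the teacher's logits along them. In this regime,
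$n$ rollouts of on-policy distillation are worth no more, in the worst case, than
$n$ static demonstrations.

\paragraph{Related work.}
For regular parametric sources, the minimax teacher-forced error without training
data is $(d/2+o(1))\log T$ \citep{rissanen1984}. \citet{merhav2004} simulate
finite-state sources by resampling within the type class of a training sequence,
and \citet{hayashi2018} study approximate sufficient statistics of independent
samples. Our upper bound borrows the idea of resampling within a class. Linear AR
models need not be ergodic or have small sufficient statistics, so our classes
are defined by the shape of the likelihood near its maximum. Conditioning on the
observed information is a classical principle of inference \citep{efron1978}.

\subsection{Number of rollouts}
\label{sec:rollouts}

For $n\le d\le T$, Theorem~\ref{thm:fm} implies that, with probability $0.99$, a
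sample from $p_\Lh$ costs $T^{O(d^2/n)}$ rollouts on average. An exponent of this
order cannot be avoided.

\begin{proposition}[Error with a budget of rollouts]
\label{prop:rollouts}
Let $n\le d/2$ and $T\ge8d$. For every learner with $K$ rollouts, there are a
model satisfying \eqref{eq:bounded} and $\ws\in\cW$ such that
\[
\EE\,\cE(\ph)\ge c\,\frac Td\,K^{-16n/d^2}.
\]
\end{proposition}
The proof is in Appendix~\ref{proof:rollouts}. The transition near $n=d$ is thus
computational as well as statistical.

\subsection{Nonlinear models}
\label{sec:nonlinear}

Now let $(\pi_\w)_{\w\in\cW}$ be any finite family. We assume that
$\pi_\w(\cdot|\s)$ depends on $\s$ only through a representation $z(\s)$ in a
finite set $\cZ$, and that
\begin{equation}
|\log\pi_\w(y|\s)-\log\pi_{\w'}(y|\s)|\le B\qquad\text{for all }\w,\w',\s,y,
\label{eq:ratio}
\end{equation}
with $B\ge1$. The map $z$ is arbitrary. Examples are a finite-precision network
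on top of frozen features, and a finite-precision Transformer that only reads a
window of recent tokens. Given one training sequence, we set
$u\coloneqq\log(4T|\cW|)$ and use the sequence-level loss
\begin{equation}
L(p)\coloneqq\max_{\w\in\cC}\KL(p\|p_\w),\qquad
\cC\coloneqq\{\w\in\cW:\ell(\w)\le\ell(\wh)+2u\}.
\label{eq:robust}
\end{equation}

\begin{theorem}[Square-root growth for nonlinear models]
\label{thm:nonlinear}
Let $|\cW|,|\cZ|\ge2$. For a universal constant $C_0$, every minimizer $\ph$ of
\eqref{eq:robust} satisfies
\[
\EE\,\cE(\ph)\le C_0B\sqrt{T\,\log|\cZ|\,\log(T|\cW|)}.
\]
Conversely, for all integers $a,b\ge1$ with $4ab\le T$, there is such a family
with $B=1$, $\log|\cW|\le a\log T$ and $\log|\cZ|\le b+\log T$, on which every
learner has $\sup_\ws\EE\,\cE(\ph)\ge c\sqrt{abT}$.
\end{theorem}
The proof is in Appendix~\ref{proof:nonlinear}. When $b$ is of order $T$, the
representation can hold the whole prefix and the lower bound is linear in $T$.
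Some restriction on the model is therefore necessary.

\subsection{Limitations}

All our results assume a well-specified model. The constant in
Theorem~\ref{thm:fm} is exponential in $B$. For $d/2<n<32d\log(2d^2)$, our upper
and lower bounds do not match. The loss \eqref{eq:robust} and the learner that
attains the exact constant are not practical algorithms. Finally, the lower
bounds use constructed feature maps. We have run no experiments, and we do not
know how close pretrained features come to this worst case.

\section{Conclusion}

We determined how much exposure bias is unavoidable when a well-specified linear
AR model is learned from a static dataset. In the worst case, teacher forcing
makes errors at a constant rate along its own generations. The best possible
total error grows only like $\log T$, with constant
$\frac12\lfloor d^2/4\rfloor$ for one training sequence, and a convex
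sequence-level loss attains this growth.

For the on-policy error, this answers the question of \citet{blondel2026}:
sequence-level supervised learning can do something that teacher forcing cannot.
Moment matching is the right tool, provided that the moment is the Fisher
information and that the resulting score is normalized over whole sequences.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

We repeatedly use the Gibbs variational inequality
\begin{equation}
\EE_pf\le\KL(p\|p')+\log\EE_{p'}e^f.
\label{eq:gibbs}
\end{equation}
We also use the following consequence of the subadditivity of entropy and the
convexity of KL. If $Q$ is a distribution on $\cY^n$ and $\bar Q$ is the average
of its $n$ marginals, then
\begin{equation}
n\,\KL(\bar Q\|p^\star)\le\KL\big(Q\|(p^\star)^{\otimes n}\big).
\label{eq:marginals}
\end{equation}

\subsection{Two lemmas on linear models}

Let $\cW^+$ be the convex set of all $\w$ such that $\|\w\|\le3\sqrt d$ and
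$|\langle\w,\phi(\s,y)\rangle|\le3B$ for all $\s,y$. It contains $2\w-\w'$ for
$\w,\w'\in\cW$, and every point within distance one of $\cW$. Let
$\kappa\coloneqq e^{6B}$. On $\cW^+$, we have
$\kappa^{-1}\le\pi_\w/\pi_0\le\kappa$. The Hessian of $V_\w(\s)$ is the
covariance of $\phi(\s,\cdot)$ under $\pi_\w$, and $\Var X=\min_x\EE(X-x)^2$.
Therefore
\begin{equation}
\kappa^{-1}\Gamma(\s)\preceq\nabla^2_\w V_\w(\s)\preceq\kappa\,\Gamma(\s)
\qquad\text{for }\w\in\cW^+.
\label{eq:hessian}
\end{equation}
Note also that $\nabla^2\ell_\y(\w)=\sum_t\nabla^2_\w V_\w(\s_t)$ and
$\tr F(\y)\le TB^2$.

\begin{lemma}[Change of reference]
\label{lem:change}
For every generator $p$ and all $\w,\w'\in\cW$,
\[
\KL(p\|p_{\w'})\le2\,\KL(p\|p_\w)+\kappa\,\|\w-\w'\|^2_{\EE_pF}.
\]
\end{lemma}
\begin{proof}
Fix a prefix, which we omit from the notation. By \eqref{eq:gibbs},
\[
\KL(\pi\|\pi_{\w'})=\KL(\pi\|\pi_\w)+\EE_\pi\log\frac{\pi_\w}{\pi_{\w'}}
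\le2\,\KL(\pi\|\pi_\w)+\log\sum_y\frac{\pi_\w(y)^2}{\pi_{\w'}(y)}.
\]
The last term equals $V_{2\w-\w'}-2V_\w+V_{\w'}$, which is at most
$\kappa\|\w-\w'\|_\Gamma^2$ by \eqref{eq:hessian}. We sum over the prefixes of
$Y\sim p$ and take the expectation.
\end{proof}

The next lemma is a standard martingale bound, in the manner of \citet{zhang2006}
and \citet{abbasi2011}.

\begin{lemma}[Accuracy along the training set]
\label{lem:accuracy}
With probability at least $1-\delta$, for all $\w\in\cW^+$,
\[
\|\w-\ws\|_\Sigma^2\le8\kappa\big(\ell(\w)-\ell(\ws)\big)
+C\big(d\log(2dnT)+\log(1/\delta)\big).
\]
Consequently, $\Delta\coloneqq\|\wh-\ws\|^2_\Sigma$ satisfies
$\EE\Delta\le Cd\log(2dnT)$.
\end{lemma}
\begin{proof}
Fix $\w\in\cW^+$. At each prefix, \eqref{eq:hessian} gives
\[
-\log\sum_y\sqrt{\pi_\w(y)\pi_\ws(y)}
=\tfrac12(V_\w+V_\ws)-V_{(\w+\ws)/2}\ge\frac{\|\w-\ws\|_\Gamma^2}{8\kappa}.
\]
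Taking conditional expectations over the $nT$ tokens in turn, we get
\[
\EE\exp\Big(\frac{\|\w-\ws\|^2_{\Sigma-I}}{8\kappa}
-\frac{\ell(\w)-\ell(\ws)}2\Big)\le1.
\]
We apply Markov's inequality and a union bound over a $1/(nT)$-net of $\cW^+$
with at most $(7\sqrt d\,nT)^d$ points. Moving $\w$ to the nearest point of the
net changes $\ell(\w)$ by at most $2B$ and $\|\w-\ws\|_{\Sigma-I}$ by at most
$B$. Since $\|\w-\ws\|^2\le16d$, the first claim follows. For the second, we use
$\ell(\wh)\le\ell(\ws)$ and integrate the tail bound.
\end{proof}

\subsection{Failure of teacher forcing (Proof of Proposition~\ref{prop:tf})}
\label{proof:tf}

\paragraph{A template for the lower bounds.}
All our hard instances have $\cV=\{0,1\}$. The first $m$ tokens are fair coins
and form a \textbf{header} $\h\in\{0,1\}^m$. Each later token equals one with
probability $\mathrm{sigmoid}(\theta_t(\w,\h))$, where $|\theta_t|\le1$. In the
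linear case, $q_0=0$ and $\phi(\s,0)=0$, and we say that a token \emph{has
feature} $\bu$ if $\phi(\s,1)=\bu$. Tokens that are not otherwise specified have
logit zero.

We draw $\ws$ from a prior. We may assume that $\ph$ is a function of the model
and the training set, since averaging over the learner's randomness can only
decrease $\cE$. Let $\cF$ be a $\sigma$-field that contains the model and the
training set, let $\nu$ be the law of the header under $\ph$, and let
\[
v(\h)\coloneqq\frac1{16}\sum_{t>m}\Var\big(\theta_t(\ws,\h)\,\big|\,\cF\big).
\]
We claim that
\begin{equation}
\EE[\cE(\ph)\,|\,\cF]\ \ge\ \KL(\nu\|\mathrm{Unif})+\EE_{\nu}v
\ \ge\ -\log\EE_{\mathrm{Unif}}\,e^{-v}.
\label{eq:template}
\end{equation}
Indeed, by Pinsker's inequality, the conditional mean of the KL divergence at a
fixed prefix is at least $2\Var(\mathrm{sigmoid}(\theta_t)|\cF)$. The slope of
the sigmoid exceeds $0.19$ on $[-1,1]$, so this is at least
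$\Var(\theta_t|\cF)/16$. The chain rule gives the first inequality, and
\eqref{eq:gibbs} gives the second.

Let $\beta$ be the mass that $\nu$ puts on the headers of the training set. If
$m=\lfloor T/2\rfloor$ and $n\le2^{T/4}$, data processing gives
\begin{equation}
\KL(\nu\|\mathrm{Unif})\ge\beta\log\frac{2^m}n-\log2
\ge\big(\beta(T/4-1)-1\big)\log2.
\label{eq:copy}
\end{equation}
The right side is at least $T/64$ when $\beta\ge1/2$ and $T\ge16$.

\paragraph{The instance.}
Let $m=\lfloor T/2\rfloor$, $\cW=[-1,1]^d$ and $\alpha=\min\{1/d,1/(2n)\}$. We
draw $\ws$ uniformly from $\{\pm1\}^d$. Independently for each header $\h$, we
draw a vector $\bu(\h)$ that equals each basis vector $\bm e_j$ with probability
$\alpha$, and zero otherwise. All tokens after the header $\h$ have feature
$\bu(\h)$. Let $\cF$ be generated by the map $\bu$ and the training set.

Let $U$ be the set of $j$ such that $\bm e_j$ is not a feature of any training
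sequence. Then $\EE|U|\ge d(1-n\alpha)\ge d/2$. For $j\in U$, the sign
$w_j^\star$ is still uniform given $\cF$, so $v(\h)\ge T/32$ whenever
$\bu(\h)=\bm e_j$.

\paragraph{Conclusion.}
We condition on the training sequences and their features. This determines $U$.
It also determines $\nu$, because a learner with one rollout commits to a new
header before it sees that header's feature, and a mixture of models $p_\w$ has a
uniform header. The vectors $\bu(\h)$ of the new headers keep their original law.

If $\beta<1/2$, the conditional mean of $\EE_\nu v$ is therefore at least
$\alpha|U|T/64$. If $\beta\ge1/2$, then \eqref{eq:copy} gives an error of at
least $T/64\ge\alpha|U|T/64$. Hence
$\EE\,\cE(\ph)\ge\alpha dT/128\ge(T/256)\min\{1,d/n\}$ on average over
$(\bu,\ws)$, and so for some value of this pair. \qed

\subsection{Guarantee of Fisher matching (Proof of Theorem~\ref{thm:fm})}
\label{proof:fm}

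The proof is organized around the random quantity
\[
J\coloneqq\min\big\{\KL(p\|p^\star):n\,\EE_pF\preceq4\Sigma\big\}.
\]
The feasible set is compact, and it contains the empirical distribution of the
training set.

\paragraph{Reduction to $J$.}
Let $p^\circ$ attain $J$, and let $D\coloneqq\KL(p^\circ\|p_\wh)$. By
Lemma~\ref{lem:change}, $D\le2J+4\kappa\Delta/n$. By \eqref{eq:gibbs}, for every
$\Lambda\succeq0$,
\begin{equation}
\log Z(\Lambda)\ge-D-\langle\Lambda,\EE_{p^\circ}F\rangle
\ge-D-\frac4n\langle\Lambda,\Sigma\rangle,
\qquad
L^\fm(\Lambda)\ge-D+\frac4n\langle\Lambda,\Sigma\rangle.
\label{eq:coercive}
\end{equation}
Since $\Sigma\succeq I$, the loss is bounded below and coercive, so it attains
its minimum. From $L^\fm(\Lh)\le L^\fm(0)+\varepsilon=\varepsilon$, we get
$\frac4n\langle\Lh,\Sigma\rangle\le D+\varepsilon$. As
$\langle\Lh,F\rangle\ge0$, it follows that
\[
\KL(p_\Lh\|p_\wh)\le\log\frac1{Z(\Lh)}\le2D+\varepsilon.
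\]

Next, fix a unit vector $\bv$. The second derivative of
$x\mapsto L^\fm(\Lh+x\bv\bv^\top)$ is a variance of $\bv^\top F\bv$, so it is at
most $T^2B^4$. If its derivative at zero were below $-1/n$, some $x>0$ would
decrease the loss by more than $\varepsilon$. Hence
$\nabla L^\fm(\Lh)\succeq-I/n$, which implies $n\,\EE_{p_\Lh}F\preceq9\Sigma$.
Lemma~\ref{lem:change} now gives
$\cE(p_\Lh)\le4D+2\varepsilon+9\kappa\Delta/n$. Altogether,
\[
\cE(p_\Lh)+\log\frac1{Z(\Lh)}\le12J+\frac{33\kappa\Delta}n+3\varepsilon.
\]
By Lemma~\ref{lem:accuracy}, it remains to bound $\EE J$.

\paragraph{Bound for all $n$.}
The matrix $\Sigma-I$ lies in the operator norm ball of radius $nTB^2$ in the
space of symmetric matrices. By the usual volume argument, this ball can be
partitioned into $N\le(1+4nTB^2)^{d^2}$ cells of diameter at most one.

Consider an independent dataset, with matrix $\Sigma'$. Let $\omega$ be the
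probability that it falls in the same cell as the training set, and let $Q$ be
its law conditioned on this event. Under $Q$, we have
$\Sigma'-I\preceq\Sigma$, so $n\,\EE_{\bar Q}F\preceq\Sigma$. Moreover
$\KL(Q\|(p^\star)^{\otimes n})=\log(1/\omega)$. By \eqref{eq:marginals},
$nJ\le\log(1/\omega)$.

The cells of probability below $e^{-x}/N$ have total probability at most
$e^{-x}$. Hence $\PP(nJ>\log N+x)\le e^{-x}$ for all $x\ge0$, and
\begin{equation}
\EE\,(nJ-\log N)_+\le1.
\label{eq:tail}
\end{equation}
Thus $\EE J\le(1+\log N)/n$, which proves the first case.

\paragraph{Bound for large $n$.}
Let $\theta\coloneqq1/(16\log(2d^2))$ and assume $n\ge2d/\theta$. We down-weight
sequences of high leverage, as in outlier removal \citep{dunagan2004}. For
$M\succeq I$, let
\[
g_M(\y)\coloneqq\frac{\theta}{\max\{\theta,\ \tr(M^{-1}F(\y))\}}\in(0,1].
\]
The map $M\mapsto I+n\,\EE_{p^\star}[g_MF]$ is continuous and preserves the
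compact convex set $\{I\preceq M\preceq(1+nTB^2)I\}$. By Brouwer's theorem, it
has a fixed point $M$, which does not depend on the data. Write $g=g_M$. Then
\[
n\,\EE_{p^\star}\big[g\,\tr(M^{-1}F)\big]=\tr(I-M^{-1})\le d,
\]
and $g\,\tr(M^{-1}F)=\theta$ wherever $g<1$. Hence
$1-\EE_{p^\star}g\le d/(n\theta)\le1/2$. The generator
$p'\coloneqq g\,p^\star/\EE_{p^\star}g$ therefore satisfies
\[
\KL(p'\|p^\star)\le-\log\EE_{p^\star}g\le\frac{2d}{n\theta},\qquad
n\,\EE_{p'}F\preceq2M.
\]

We now use the matrix Chernoff inequality \citep{tropp2012}: if $X_i$ are
independent $d\times d$ matrices with $0\preceq X_i\preceq rI$ and
$\sum_i\EE X_i=I$, then $\sum_iX_i\succeq I/2$ except with probability
$de^{-1/(8r)}$. We take
\[
X_i=M^{-1/2}\big(g(\y^i)F(\y^i)+I/n\big)M^{-1/2},
\]
for which $r=2\theta$ is valid. Except with probability $1/(2d)$, we obtain
$\Sigma\succeq M/2$. In that case $p'$ is feasible and $J\le2d/(n\theta)$. On the
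exceptional event we use \eqref{eq:tail}. This gives
\[
\EE J\le\frac{2d}{n\theta}+\frac{\log N}{2dn}+\frac1n\le\frac{Cd\log(2dnT)}n,
\]
which proves the second case. \qed

\paragraph{Computation.}
In the second case, $\EE D\le Cd\log(2dnT)/n$. By Markov's inequality, $D\le1$
with probability $1-\delta$ once $n\ge Cd\log(2dnT)/\delta$. By
\eqref{eq:coercive}, the minimizers then satisfy
$\langle\Lambda,\Sigma\rangle\le n/4$, and $Z(\Lambda)\ge e^{-2}$ for every such
$\Lambda\succeq0$. The diameter of this set and the norms of the stochastic
gradients $8\Sigma/n-F(Y)$ are polynomial in $n$, $d$ and $T$. The standard
guarantee of projected stochastic gradient descent therefore applies.

\subsection{Random subspaces (Proof of the lower bounds in
Theorem~\ref{thm:minimax})}
\label{proof:lower}

\paragraph{A small-ball estimate.}
Let $\widetilde\bu$ be uniform on the cube $[-d^{-1/2},d^{-1/2}]^d$, and let $P$
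be an orthogonal projector of rank $r$. The density of $\sqrt d\,\widetilde\bu$
is at most $(\pi e/2)^{d/2}\le e^d$ times the standard Gaussian density. Hence,
for $\lambda\ge0$,
\begin{equation}
\EE\,e^{-\lambda\|P\widetilde\bu\|^2}\le e^d(1+2\lambda/d)^{-r/2}.
\label{eq:smallball}
\end{equation}

\paragraph{The instance.}
Fix $k\ge1$ with $r\coloneqq d-nk\ge1$. Let $\cW$ be the unit ball, with the
uniform prior. We cut each side of the cube into $2^{\lceil\log_2T\rceil}$ equal
parts. The header has $m=kd\lceil\log_2T\rceil$ bits and encodes the centers
$\bu_1,\dots,\bu_k$ of $k$ subcubes. It is followed, for each $j\le k$, by
$T_0\coloneqq\lfloor T/(2k)\rfloor$ tokens with feature $\bu_j$. This fits in $T$
tokens when $T\ge Cd^4$.

\paragraph{The posterior.}
Let $E$ be a subspace of dimension $nk$, determined by the training headers, that
contains all training features. Let $P$ project onto $E^\perp$. We let $\cF$ be
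generated by the training set and the projection $\w_E^\star$ of $\ws$ onto $E$.
The likelihood depends on $\ws$ only through $\w_E^\star$. Given $\cF$, the
vector $P\ws$ is therefore uniform on a ball of $E^\perp$, and its covariance is
$\sigma^2P$, where
\[
\sigma^2\coloneqq\frac{1-\|\w_E^\star\|^2}{r+2}.
\]
It follows that
\begin{equation}
v(\h)=\frac{T_0\sigma^2}{16}\sum_{j=1}^k\|P\bu_j\|^2.
\label{eq:v}
\end{equation}
By rotation invariance, the law of $\sigma^2$ does not depend on $T$, and
$\sigma^2>0$ almost surely. If $nk\le d/2$, then
$\EE\|\w_E^\star\|^2=nk/(d+2)\le1/2$, and Markov's inequality gives
\begin{equation}
\PP\big(\sigma^2\ge1/(8d)\big)\ge1/3.
\label{eq:sigma}
\end{equation}
These facts are unchanged if the learner chooses the $n$ sequences adaptively and
sees the true logits. It then makes at most $nk$ adaptive linear measurements of
a rotation invariant vector, which we may orthonormalize and complete to exactly
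$nk$ measurements.

\paragraph{Conclusion.}
A uniform center $\bu$ can be coupled with $\widetilde\bu$ so that
$\|\bu-\widetilde\bu\|\le1/T$, and then
$\|P\bu\|^2\ge\|P\widetilde\bu\|^2-2/T$. We use \eqref{eq:smallball} with
$\lambda=T_0\sigma^2/16\le T/32$. Together with \eqref{eq:template} and
\eqref{eq:v}, this gives
\[
\EE[\cE(\ph)\,|\,\cF]\ge\frac{kr}2\log\Big(1+\frac{T_0\sigma^2}{8d}\Big)-2kd.
\]
Since the error is also nonnegative, Fatou's lemma yields
\[
\liminf_{T\to\infty}\frac{\cE^\star(d,n,T)}{\log T}\ge\frac{k(d-nk)}2.
\]
We take $k=\lfloor d/2\rfloor$ when $n=1$, and $k=d/(2n)$ when $2n$ divides $d$.
For $d=1$, the claimed limit is zero and no lower bound is needed.

For $n\le d/2$, we take $k=\lfloor d/(2n)\rfloor\ge d/(4n)$, so that $r\ge d/2$
and $T_0\ge T/(2d)$. By \eqref{eq:sigma}, for $T\ge Cd^4$,
\[
\cE^\star(d,n,T)\ge\frac{kd}{12}\Big(\log\frac T{128d^3}-8\Big)
\ge c\,\frac{d^2}n\log T.
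\]

\paragraph{The parametric bound.}
We use no header, set $\cW=[-1,1]^d$, and give each feature $\bm e_j$ to
$T_0=\lfloor T/d\rfloor$ tokens. We draw $\ws$ uniformly from $\{\pm\gamma\}^d$,
where $\gamma^2=1/(nT_0)$. The laws of the data under the two signs of
$w_j^\star$ have KL divergence at most $nT_0\gamma^2/2=1/2$, hence total
variation distance at most $1/2$. The smaller of the two posterior probabilities
thus has mean at least $1/4$, and $\EE\Var(w_j^\star|\cF)\ge\gamma^2/2$. By
\eqref{eq:template}, the error is at least $dT_0\gamma^2/32=d/(32n)$. \qed

\subsection{Types of likelihood functions (Proof of the upper bound in
Theorem~\ref{thm:minimax})}
\label{proof:upper}

It suffices to treat $n=1$. For general $n$, we concatenate the training set into
one sequence of length $nT$, apply the learner below, and return the average of
the $n$ marginals of its generator. By \eqref{eq:marginals}, this gives
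$\cE^\star(d,n,T)\le\cE^\star(d,1,nT)/n$.

\begin{lemma}[Counting ellipsoids]
\label{lem:ellipsoids}
For $b\ge1$, the set $\{I\preceq S\preceq bI\}$ has a subset $\cT$ with
\[
|\cT|\le C_d\,(\log4b)^d\,b^{\lfloor d^2/4\rfloor/2}
\]
such that each $S$ in the set satisfies $M/2\preceq S\preceq2M$ for some
$M\in\cT$. Here $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}
On positive definite matrices, consider the Thompson metric
$\inf\{x\ge0:e^{-x}M\preceq S\preceq e^xM\}$ and the measure
$\det(S)^{-(d+1)/2}\,dS$. Both are invariant under $S\mapsto ASA^\top$ for
invertible $A$, so all balls of a given radius have the same volume.

Let $\cT$ be a maximal $(\log2)$-separated subset. It has the covering property.
The open balls of radius $(\log2)/2$ around its points are disjoint and lie in
$\{I/2\preceq S\preceq2bI\}$. Write the eigenvalues of $S$ as $e^{x_i}$. The
Jacobian of the eigendecomposition is $\prod_{i<j}|e^{x_i}-e^{x_j}|$, so the
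volume of this last set is, up to a factor depending only on $d$,
\[
\int_{[-\log2,\ \log2b]^d}\ \prod_{i<j}2\sinh\frac{|x_i-x_j|}2\ dx.
\]
The integrand is at most $\exp(\frac12\sum_{i<j}|x_i-x_j|)$. The sum is convex,
so it is maximal at a vertex of the cube, where it is at most
$\lfloor d^2/4\rfloor\log4b$. Comparing volumes proves the lemma.
\end{proof}

Fix $\eta\in(0,1)$ and let $T\ge3$. Below, $K_0,\dots,K_3$ depend only on $d$ and
$B$, while $O_\eta(1)$ may also depend on $\eta$. None of them depends on $T$ or
on the model.

\paragraph{Rescaled likelihood.}
We apply Lemma~\ref{lem:ellipsoids} with $b=1+TB^2$. For each $\y$, we fix a
matrix $M=M(\y)\in\cT$ that approximates $I+F(\y)/\log T$ within a factor of two,
and we set
\[
f_\y(\w)\coloneqq\frac{\ell_\y(\w)}{\log T}+\frac12\|\w\|^2.
\]
By \eqref{eq:hessian}, $M/(2\kappa)\preceq\nabla^2f_\y\preceq2\kappa M$ on
$\cW^+$. Hence, for $\w,\w'\in\cW^+$,
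\begin{equation}
\frac1{2\kappa}\|\w-\w'\|_M\le\|\nabla f_\y(\w)-\nabla f_\y(\w')\|_{M^{-1}}
\le2\kappa\|\w-\w'\|_M.
\label{eq:bilip}
\end{equation}

By Lemma~\ref{lem:accuracy} with $\delta=1/T$, with probability at least $1-1/T$
the training sequence satisfies $f_Y(\w)\ge f_Y(\ws)-K_0$ for all $\w\in\cW^+$.
If $\|\bv\|_M\le1$, then $\|\bv\|\le1$ and $\ws+\bv\in\cW^+$. On this event, we
thus have $-K_0\le\langle\nabla f_Y(\ws),\bv\rangle+\kappa$ for all such $\bv$,
that is,
\begin{equation}
\|\nabla f_Y(\ws)\|_{M^{-1}}\le K_0+\kappa.
\label{eq:good}
\end{equation}
We call a sequence \emph{good} if it satisfies \eqref{eq:good}.

\paragraph{Types.}
For $M\in\cT$, let $\cN_M$ be a maximal $\eta$-separated subset of $\cW$ for the
norm $\|\cdot\|_M$. Let
\[
K_1\coloneqq K_0+3\kappa,\qquad K_2\coloneqq4\kappa K_1,\qquad
K_3\coloneqq K_1+2\kappa(K_2+1).
\]
A \emph{center} of $\y$ is a point $\g\in\cN_M$ with
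$\|\nabla f_\y(\g)\|_{M^{-1}}\le K_1$, where $M=M(\y)$. If $\y$ has a center, we
fix one. The \emph{type} of $\y$ then consists of $M$, $\g$ and the integers
\[
\Big\lfloor\frac{f_\y(\w)-f_\y(\g)}\eta\Big\rfloor
\qquad\text{for all $\w\in\cN_M$ with }\|\w-\g\|_M\le K_2+1.
\]
All sequences without a center form one more type, whose $\g$ is an arbitrary
fixed point of $\cW$. Types do not depend on $\ws$.

By \eqref{eq:bilip}, if $\y$ has center $\g$, then $f_\y$ is $K_3$-Lipschitz for
$\|\cdot\|_M$ on $\{\w\in\cW:\|\w-\g\|_M\le K_2+1\}$. This set contains
$O_\eta(1)$ points of $\cN_M$. Hence there are $O_\eta(1)$ types for each pair
$(M,\g)$, and the total number of types is polynomial in $T$.

If $\y$ is good, then by \eqref{eq:bilip} the point of $\cN_M$ nearest to $\ws$
is a center, and every center satisfies $\|\g-\ws\|_M\le K_2$. Given $M$, only
$O_\eta(1)$ points of $\cN_M$ satisfy this inequality. Good sequences therefore
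have at most $O_\eta(1)\,|\cT|$ types. Since $Y$ is good with probability at
least $1-1/T$, the Shannon entropy of its type satisfies
\begin{equation}
H(\mathrm{type}(Y))\le\log|\cT|+O_\eta(1).
\label{eq:entropy}
\end{equation}

\paragraph{The learner.}
Let $A\subset\cY$ be the set of sequences with the same type as the training
sequence. The learner returns $\ph\coloneqq p_\g(\cdot\,|A)$. Writing
$\mathrm{osc}$ for the maximum minus the minimum, we have
\begin{equation}
\cE(\ph)=\log\frac1{p^\star(A)}+\KL\big(p_\g(\cdot|A)\,\|\,p^\star(\cdot|A)\big)
\le\log\frac1{p^\star(A)}
+\mathop{\mathrm{osc}}_{\y\in A}\big(\ell_\y(\ws)-\ell_\y(\g)\big).
\label{eq:osc}
\end{equation}
The mean of the first term is the entropy in \eqref{eq:entropy}. The oscillation
is always at most $8BT$.

Suppose that the training sequence is good, and let $\w\in\cN_M$ satisfy
$\|\w-\ws\|_M\le\eta$. Then $\|\w-\g\|_M\le K_2+1$. As $\y$ ranges over $A$, the
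quantity $f_\y(\w)-f_\y(\g)$ stays in an interval of length $\eta$, and
$|f_\y(\ws)-f_\y(\w)|\le K_3\eta$. The oscillation in \eqref{eq:osc} is thus at
most $(2K_3+1)\eta\log T$. Therefore
\[
\EE\,\cE(\ph)\le\log|\cT|+(2K_3+1)\,\eta\log T+8B+O_\eta(1).
\]
By Lemma~\ref{lem:ellipsoids},
$\log|\cT|\le(\frac12\lfloor d^2/4\rfloor+o(1))\log T$. We divide by $\log T$,
let $T\to\infty$, and then let $\eta\to0$. \qed

\subsection{Searching for the training subspace (Proof of
Proposition~\ref{prop:rollouts})}
\label{proof:rollouts}

We use the instance of Appendix~\ref{proof:lower} with $k=\lfloor d/(2n)\rfloor$
and one change. The header has $m=\lfloor T/2\rfloor$ bits, and each header is
assigned its own independent vectors $\bu_1,\dots,\bu_k$, uniform on the cube. We
add this assignment to $\cF$, and choose $E$ as a function of the training
features. Equations \eqref{eq:v} and \eqref{eq:sigma} still hold.

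We condition on the training sequences, their features and $\w_E^\star$, and we
assume that $\sigma^2\ge1/(8d)$. For a new header, let
$X\coloneqq\sum_j\|P\bu_j\|^2$. By Markov's inequality, \eqref{eq:smallball} with
$\lambda=kr/(2x)$, and $r\ge d/2$,
\[
\PP(X\le x)\le e^{\lambda x+kd}(2\lambda/d)^{-kr/2}
\le\Big(\frac{2e^5x}k\Big)^{kr/2}.
\]
The right side equals $1/(4K)$ for $x=\frac k{2e^5}(4K)^{-2/(kr)}$. Since
$kr\ge\max\{1,d^2/(8n)\}$, this value satisfies $x\ge c\,k\,K^{-16n/d^2}$.

The learner visits at most $K$ new headers, including the header of its output.
The vectors of each one are independent of everything seen before it is chosen.
With probability at least $3/4$, all these headers have $X>x$.

If the conditional mean of $\beta$ is at least $1/2$, then \eqref{eq:copy}, which
is affine in $\beta$, gives a mean error of at least $T/64$. Otherwise, with
probability at least $1/4$, the output has a new header with $X>x$. By
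\eqref{eq:template} and \eqref{eq:v}, the mean error is then at least
$T_0\sigma^2x/64\ge c\,(T/d)K^{-16n/d^2}$, where we used $T_0\ge T/(4k)$. We
conclude by \eqref{eq:sigma}, and by fixing an assignment and a value of $\ws$
whose error is at least the average. \qed

\subsection{Nonlinear models (Proof of Theorem~\ref{thm:nonlinear})}
\label{proof:nonlinear}

\paragraph{Token-level estimates.}
Let $D_\w(z)\coloneqq1-\sum_y\sqrt{\pi_\w(y|z)\pi_\ws(y|z)}\in[0,1]$. Let
$X\coloneqq\log(\pi_\ws/\pi_\w)(Y|z)$, where $Y\sim\pi_\ws(\cdot|z)$. Then
\begin{equation}
\EE\,e^{-X/2}=1-D_\w(z),\qquad\EE\,e^{X/B}\le1+26D_\w(z).
\label{eq:mgf}
\end{equation}
For the inequality, let $\psi(x)\coloneqq e^{x/B}-1+(e^{-x}-1)/B$. It is at most
$2x^2$ on $[-1,1]$, at most $2$ on $[1,B]$, and at most $e^{-x}$ on
$(-\infty,-1]$. In all three cases, $\psi(x)\le13(1-e^{-x/2})^2$. We take
expectations, using \eqref{eq:ratio}, $\EE e^{-X}=1$ and
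$\EE(1-e^{-X/2})^2=2D_\w(z)$.

\paragraph{Sketches.}
Fix $\rho\in(0,1]$. Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables
with mean $\rho$, independent of $Y\sim p^\star$. They are used only in the
analysis. The \emph{sketch} of $(\y,\xi)$ is the list of the $z(\s_t)$ with
$\xi_t=1$. Its entropy is at most $\log(T+1)+\rho T\log|\cZ|$. We set
\[
G_\w\coloneqq\sum_tD_\w(z(\s_t)),\qquad
\widehat G_\w\coloneqq\sum_t\xi_tD_\w(z(\s_t)).
\]
Note that $\widehat G_\w$ is a function of the sketch. We call $(\y,\xi)$
\emph{good} if, for all $\w\in\cW$,
\[
2G_\w-2u\le\ell_\y(\w)-\ell_\y(\ws)\le B(26G_\w+u),\qquad
\tfrac12\rho G_\w-u\le\widehat G_\w\le2\rho G_\w+u.
\]
For a fixed $\w$, each of these four inequalities fails with probability at most
$e^{-u}$, by the exponential Markov inequality. For the first two, we apply
\eqref{eq:mgf} token by token. For the last two, we use
$\EE e^{-\xi_tx}\le e^{-\rho x/2}$ and $\EE e^{\xi_tx}\le e^{2\rho x}$ for
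$x\in[0,1]$. Hence $(Y,\xi)$ is good with probability at least $1-1/T$.

\paragraph{Upper bound.}
Suppose that the training pair is good. Then $\ws\in\cC$. Every $\w\in\cC$ has
$\ell(\w)-\ell(\ws)\le2u$, hence $G_\w\le2u$ and $\widehat G_\w\le5u$. For any
good pair $(\y',\xi')$ with the same sketch, and any $\w\in\cC$, it follows that
$G_\w\le12u/\rho$ and
\[
\ell_{\y'}(\w)-\ell_{\y'}(\ws)\le313Bu/\rho.
\]
Let $\omega$ be the probability that an independent pair $(Y',\xi')$ is good and
has the same sketch. Let $p^\circ$ be the law of $Y'$ given this event. Then
$p^\circ\le p^\star/\omega$, and
\[
\cE(\ph)\le L(\ph)\le L(p^\circ)\le\log(1/\omega)+313Bu/\rho.
\]
The mean of $\log(1/\omega)$ over the good event is at most $\log2$ plus the
entropy of the sketch. On any training sequence, \eqref{eq:ratio} gives
$\cE(\ph)\le L(\ph)+BT\le L(p_\wh)+BT\le2BT$. Therefore
\[
\EE\,\cE(\ph)\le\rho T\log|\cZ|+313Bu/\rho+\log(2T+2)+2B.
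\]
We take $\rho=\sqrt{u/(T\log|\cZ|)}$ if this is at most one. Otherwise, the bound
$2BT$ already implies the claim.

\paragraph{Lower bound.}
Let $g\coloneqq\lfloor\sqrt{T/(4ab)}\rfloor\ge1$. There are $a$ blocks. Each
block has $g$ groups, and each group has $b$ items. A parameter $\w$ marks one
item in each block and gives it a sign. We use the uniform prior.

The header has one bit per item, and so selects a set of items. It is followed by
$bg$ tokens for each group. Their logit is the sign of the marked item of the
block if that item is in the group and is selected, and zero otherwise. This uses
$abg+abg^2\le T$ tokens. The representation $z$ consists of the current group and
its $b$ header bits, with one extra value for the remaining tokens. Thus
$|\cW|=(2bg)^a\le T^a$, $|\cZ|=1+ag2^b\le T2^b$, and \eqref{eq:ratio} holds with
$B=1$.

Let $U_i$ be the set of items of block $i$ that the training header does not
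select. We call the block \emph{hidden} if its marked item is in $U_i$. Let $\cF$
be generated by the training sequence and the list of hidden blocks. In a hidden
block, given $\cF$, the marked item is uniform on $U_i$ and its sign is uniform
and independent. Each item of $U_i$ that a header $\h$ selects then contributes
$bg/(16|U_i|)\ge1/16$ to $v(\h)$. By \eqref{eq:template},
\[
\EE[\cE(\ph)\,|\,\cF]\ge c_1\sum_{i\text{ hidden}}|U_i|,\qquad
c_1\coloneqq-\log\frac{1+e^{-1/16}}2>0.
\]
Given the training header, block $i$ is hidden with probability $|U_i|/(bg)$.
Moreover $\EE|U_i|^2\ge(bg/2)^2$. Hence
$\EE\,\cE(\ph)\ge c_1abg/4\ge c_1\sqrt{abT}/16$. \qed

\end{document}
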